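# A universal Le Chatelier inequality for additive convex free energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In its majorization form, the Le Chatelier principle forbids the strongest component of a perturbation to grow. This fails for higher-order reactions, even under detailed balance. We show that it fails only by a bounded factor. Let each component of a system have a potential that is a continuous, strictly increasing function of its own amount, and let finitely many processes run down the potentials, up to a tolerance δ. Then the largest deviation of a potential from equilibrium never exceeds C times the sum of its initial value and δ. The constant C depends only on the stoichiometry. It is independent of the equations of state, the equilibrium amounts, the rate laws and the size of the perturbation. The result applies to reaction networks with additive, possibly non-ideal, free energy, and to interior Nash equilibria of congestion games. For small perturbations under detailed balance it restores majorization up to the same factor. We also prove an analogous bound, uniform in the equilibrium frequencies, for interior evolutionarily stable states of the replicator dynamics.

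## I. Introduction

*A stable equilibrium should not turn a small disturbance into a large one.* This is the least one expects from the Le Chatelier principle. Allahverdyan and Galstyan [1] made the principle quantitative. They measure a perturbation $x$ of an equilibrium $p$ by the ratios $x_i/p_i$, and require these ratios to relax in the majorization order. Linear master equations obey this requirement. For the replicator dynamics it demands a strong form of mutualism, so even evolutionarily stable equilibria can violate it. Transient growth of this kind is well known in ecology [2].

This leaves open how large a violation can be. The second law does not answer the question. The free energy weights each component by its abundance, and a barely perturbed abundant component stores enough of it to drive a rare one arbitrarily far. The network could act as a pump, repeating a cycle of processes and accumulating a small gain in each round.

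Several special cases are understood.

- If every process transfers matter from one component to another, the largest potential cannot grow; see, e.g., [3].
- For linear equations of state, a single equilibration step has a gain bounded uniformly in the capacities [4]. For a fixed quadratic free energy, arbitrary sequences of such steps stay bounded [5].
- For ideal mixtures, Gorban constructed families of rate-independent Lyapunov functions [6].

Even for ideal mixtures, excluding the extinction of a species was the essential difficulty of the global attractor conjecture, which grew out of [7]. Craciun [8] settled it with polyhedral barriers. Two recent preprints [9,10] prove boundedness, persistence and permanence for weakly reversible mass-action systems. The results of [8–10] concern logarithmic potentials, and their bounds are allowed to depend on the rates.

We assume only that the free energy is a sum of differentiable, strictly convex functions of the separate amounts. We obtain the following.

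*i)* The gain in the largest potential is bounded by a function of the stoichiometry alone, arbitrarily far from equilibrium and under time-dependent driving.

*ii)* The amount of strongly perturbed matter is controlled by the amount initially perturbed beyond a lower threshold. For linearized detailed-balance kinetics this becomes a majorization relation.

*iii)* The same inequality holds for the costs around an interior Nash equilibrium of a congestion game, whatever the increasing cost functions are.

*iv)* Interior evolutionarily stable states have a gain bounded uniformly in the equilibrium frequencies. Neutrally stable states need not.

Section II states the inequality. Section III reduces it to the existence of Lyapunov functions with finitely many slopes, and Section IV constructs these functions. Section V treats reaction networks and games. We conclude in Section VI.

## II. Le Chatelier inequality

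### A. The formulation

Let $x_1,\dots,x_n$ be the amounts of $n$ components, and let $p$ be the reference equilibrium. Component $i$ has a potential $\mu_i(x_i)$, which is continuous and strictly increasing on an interval containing $p_i$. The perturbation is

$$y_i=\mu_i(x_i)-\mu_i(p_i),\qquad \|y\|=\max_i|y_i|. \tag{1}$$

For an ideal mixture $y_i=\ln(x_i/p_i)$.

The available processes form a finite set $S\subset\mathbb R^n$ of stoichiometric vectors. An absolutely continuous trajectory is *δ-admissible* if, for almost all $t$,

$$\dot x=\sum_{s\in S}j_s\,s,\qquad j_s\ge0,\qquad j_s=0\ \text{ if }\ s\cdot y>\delta . \tag{2}$$

For $\delta=0$ this says that no process raises the free energy. A positive $\delta$ allows for external driving. The currents $j_s$ are otherwise arbitrary, and may be chosen by a controller who tries to maximize the damage.

The amount of matter perturbed beyond a threshold $\lambda$ is

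$$\mathcal E_\lambda(x)=\sum_i\operatorname{dist}\big(x_i,\{u:|\mu_i(u)-\mu_i(p_i)|\le\lambda\}\big). \tag{3}$$

If $y_i=x_i/p_i-1$, this equals $\sum_ip_i(|y_i|-\lambda)_+$. It is then one of the convex functionals whose decay is required in [1].

**Theorem 1.** *For every finite $S\subset\mathbb R^n$ there is $C=C(S)\ge1$ such that, for all potentials as above, all $p$, all $\delta\ge0$ and every δ-admissible trajectory,*

$$\|y(t)\|\le C\,\big(\|y(0)\|+\delta\big),\qquad t\ge0. \tag{4}$$

*Moreover, for each $\eta\in(0,1]$ there is $\gamma=\gamma(S,\eta)>0$ such that, if $R>0$, $\|y(0)\|\le R$ and $\delta\le\gamma R$, then*

$$\mathcal E_{\eta R}(x(t))\le\frac{6C}{\eta}\,\mathcal E_{\gamma R}(x(0)). \tag{5}$$

Components with $|y_i(0)|\le\gamma R$ do not contribute to the right side of (5), however much free energy they hold.

### B. Limits of the formulation

The constant cannot be set to one. Take an ideal mixture with reactions $A_{i+1}\rightleftharpoons2A_i$, with $p_i=\kappa^i$ and $y(0)=(\epsilon,0,\dots,0)$. Equilibrate the reactions one after another. As $\kappa\to0$, step $i$ leaves $y_i$ unchanged and sets $y_{i+1}=2y_i$. Hence $C\ge2^{n-1}$ for this network.

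Additivity cannot be replaced by convexity alone. The potentials $y_1=x_1+Kx_2$ and $y_2=Kx_1+2K^2x_2$ derive from a strictly convex free energy. Starting from $y=(1,0)$, relaxation of $x_1$ alone ends at $y=(0,-K)$, with $K$ arbitrary.

### C. Small perturbations

Linearized detailed-balance kinetics reads

$$\dot\xi=-\sum_{s\in S}k_s\,(s\cdot y)\,s,\qquad y_i=\xi_i/p_i,$$

where $\xi=x-p$, $S=-S$ and $k_s\ge0$. Its trajectories are 0-admissible.

Write $\xi(t)=\Phi\,\xi(0)$. Since $\sum_sk_sss^{\rm T}$ is symmetric, $y(t)=\Phi^{\rm T}y(0)$. Eq. (4) bounds $\Phi^{\rm T}$ by $C$ in the maximum norm, and hence bounds $\Phi$ by $C$ in the $\ell^1$ norm. Splitting $y(0)$ into its truncation at $\pm\lambda$ and the remainder gives

$$\mathcal E_{C\lambda}(x(t))\le C\,\mathcal E_\lambda(x(0))\qquad\text{for all }\lambda\ge0 .$$

Every convex nondecreasing $f$ on $[0,\infty)$ is a constant plus a positive mixture of the functions $(u-\lambda)_+$. Therefore

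$$\sum_ip_if\big(|y_i(t)|/C\big)\le\sum_ip_if\big(|y_i(0)|\big). \tag{6}$$

This is the majorization relation of [1] for the magnitudes $|y_i|$, up to the factor $C$.

## III. Lyapunov functions with finitely many slopes

### A. Fine functions

Write $x_i=q_i(y_i)$. On a compact time interval only a compact range of $x_i$ matters, so we may assume that each $q_i$ is an increasing homeomorphism of $\mathbb R$.

A *box* is a product of compact intervals, some of which may be points. A *gauge* is any function $\omega:\mathbb R^n\to(0,1]$, with no continuity assumed. A slope $r$ is *allowed* at $y$ if $\|r-y\|<\omega(r)$.

Let $\mathcal R\subset\mathbb R^n$ be finite. A function $H$ on an open set is *fine*, with slopes in $\mathcal R$, if for every point $y^0$ and every $y$ close enough to $y^0$,

$$H(y)-H(y^0)=r\cdot[q(y)-q(y^0)] \tag{7}$$

for some $r\in\mathcal R$ allowed at $y^0$. The slope $r$ may depend on $y$.

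A fine function is locally Lipschitz in $x$. Along an absolutely continuous path, $\dot H=r\cdot\dot x$ almost everywhere, with $r$ allowed at the current point.

Fineness is a local property and survives the addition of constants. If $O$ and $T$ are fine, then so is

$$O+\psi(T-O), \tag{8}$$

where $\psi$ is any continuous piecewise linear function with slopes 0 and 1. Indeed, each small increment of (8) is an increment of $O$ or of $T$. In particular, $\max(O,T)$ is fine.

**Theorem 2.** *For every box $B$ and every gauge there is a finite set $\mathcal R$ such that, for all increasing homeomorphisms $q_1,\dots,q_n$, there is a fine function with slopes in $\mathcal R$ on a neighborhood of $B$.*

The idea of trapping trajectories by finitely many slopes, each used near its own direction, comes from the mass-action proofs [8,9]. The new point is that one set of slopes serves all $q$. The operation (8), which gives up convexity, is what lets us prove this.

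### B. Proof of Theorem 1

Apply Theorem 2 to the cube $\|y\|\le\Lambda$. Let $\omega(r)$ be the minimum of $\eta/2$ and of the nonzero numbers $|s\cdot r|/(2\|s\|_1)$, where $s$ runs over $S$ and the coordinate vectors. Choose $\gamma\in(0,1]$ not larger than half of any nonzero $|s\cdot r|$ with $r\in\mathcal R$. It depends only on $S$, $\eta$ and $\Lambda$.

If $r$ is allowed at $y$ and $s\cdot r\ne0$, then $s\cdot y$ has the sign of $s\cdot r$ and $|s\cdot y|>\gamma$. This has two consequences.

First, let $\delta\le\gamma$. Every process active in (2) then has $s\cdot r\le0$. So $H$ does not increase while the trajectory is in the cube.

Second, $r_iy_i\ge0$, and $r_i=0$ when $|y_i|\le\gamma$. Also $|r_i|\le\Lambda+1$, and $|r_i|\ge\eta/2$ when $|y_i|\ge\eta$. Normalize $H(0)=0$ and integrate along the segment from $p$ to $x$:

$$\tfrac{\eta}{2}\,\mathcal E_\eta\le H\le(\Lambda+1)\,\mathcal E_\gamma . \tag{9}$$

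Take $\Lambda=1$ and $\eta=1/2$, and suppose $\|y(0)\|+\delta\le\gamma$. Then $H=0$ initially. By (9), $\|y\|\le1/2$ for as long as the trajectory is in the unit cube, and hence forever. Multiplying all potentials and $\delta$ by a common positive factor preserves the hypotheses. This gives (4) with $C=1/\gamma$.

For (5), rescale to $R=1$. By (4) the trajectory stays in the cube with $\Lambda=2C$. Now (9), for this cube and the given $\eta$, gives (5). ∎

## IV. Construction of the Lyapunov functions

This section proves Theorem 2. The difficulty is that the capacities $dq_i$ may differ by arbitrarily many orders of magnitude, in an arbitrary pattern. We first pass to a limit in which these orders can be compared.

### A. Conventions

Suppose the theorem fails. For each finite $\mathcal R$ choose functions $q^{\mathcal R}$ for which $\mathcal R$ is insufficient. Take an ultrafilter on the indices $\mathcal R$ that contains $\{\mathcal R\supset\mathcal R_0\}$ for every finite $\mathcal R_0$.

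From now on $q$ denotes this family, with the index suppressed. A relation *holds* if it holds on a set of indices in the ultrafilter. Any two numbers are then comparable, and finitely many valid relations hold simultaneously.

Functions, additive constants and the numbers $w,W$ may depend on the index, as may the closeness required in (7). Points, boxes, their neighborhoods, radii and finite sets of slopes may not. It suffices to construct a fine function near $B$ under these conventions. Its set of slopes $\mathcal R_0$ would serve some $q^{\mathcal R}$ with $\mathcal R\supset\mathcal R_0$, a contradiction.

An *ideal* $L$ is a set of nonnegative index-dependent numbers that contains 0 and is closed under addition and under passing to smaller numbers. If $w\notin L$, every fixed positive multiple of $w$ exceeds every element of $L$.

*Marks* are finite sets $M=(M_1,\dots,M_n)$ of reals. Let $\theta<1/2$ be less than half of every gap between marks. Put $\rho_i(t)=a$ if $|t-a|<\theta$ for some $a\in M_i$, and $\rho_i(t)=t$ otherwise. The rounded free energy is

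$$G_{M,\theta}(y)=\sum_i\int_0^{y_i}\rho_i(t)\,dq_i(t).$$

For $M\subset M'$ and $\theta'<\theta$ we have

$$G_{M,\theta}-G_{M',\theta'}=\sum_ig_i(y_i),\qquad |dg_i|\le dq_i. \tag{10}$$

Around $a\in M_i$, the function $g_i$ is constant for $|t-a|<\theta'$. For $\theta'\le|t-a|<\theta$ it decreases away from $a$, and

$$\tfrac12|t-a|\,dq_i\le|dg_i|\le2|t-a|\,dq_i . \tag{11}$$

Indeed, the finer rounding either fixes such a $t$, or moves it by less than $\theta'$ to a mark at distance at least $2\theta'$ from $a$.

A property holds *eventually* if it holds for all sufficiently large $M$ and, given $M$, for all sufficiently small $\theta$.

### B. The induction

Let $X_d(M)$ be the set of points having at most $d$ coordinates with $y_i\notin M_i$. We prove by induction on $d$:

$(P_d)$ *For all marks $M^0$, all gauges and all boxes $B$, there is a fine function on a neighborhood of $B\cap X_d(M^0)$.*

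Since $X_n=\mathbb R^n$, the statement $(P_n)$ is what we need. The statement $(P_0)$ holds because $X_0$ is finite and $r\cdot q$ is fine near the point $r$.

A gauge is *adapted* to $M$ if $\omega(r)\le|r_i-a|/2$ whenever $a\in M_i$ and $a\ne r_i$. Any gauge can be decreased to an adapted one. Given finitely many slopes, there is then $\theta>0$ such that the slopes allowed at $y$ satisfy

$$r_i=a\quad\text{whenever }a\in M_i,\ |y_i-a|<\theta. \tag{12}$$

Assume $(P_{d-1})$. Fix $M^0$ and a gauge adapted to it, and put $X=X_d(M^0)$. Call a box *good* if there is a fine function near its intersection with $X$. Points are good, and so is every box close enough to a good one. If $(P_d)$ fails, compactness therefore gives a bad box $B$ that minimizes the sum of the side lengths among the bad sub-boxes of a given one. **Every proper sub-box of $B$ is good.** We shall show that $B$ is good too.

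### C. Germs and cells

Let $B'=\prod B'_i$ be a box and $a\in B'_i$. A *germ* of $B'$ at $a$ is the family of intervals $(a,a+\epsilon)$, or the family of intervals $(a-\epsilon,a)$, contained in $B'_i$. These intervals are its *collars*. A compact interval $J$ in a collar has a *mass* and a *moment*:

$$m(J)=\int_Jdq_i,\qquad e(J)=\int_J|t-a|\,dq_i(t).$$

A number $W>0$ is *tame* for $B'$ if each germ of $B'$ has a collar in which all moments are at most $W$.

The nonnegative numbers that are not tame form an ideal $L(B')$. To see this, suppose every collar of some germ contains an interval with moment above $W$. It then contains two disjoint such intervals, and their convex hull has moment above $2W$.

Given an ideal $L$, a germ is *light* if it has a collar in which all masses belong to $L$. Otherwise it is *heavy*. Germs based inside such a collar are light as well.

If all germs of $B'$ are light, compactness yields marks $M$ that *resolve* $B'$. This means that $M$ contains $M^0$ and the ends of each $B'_i$, and that every compact interval in $B'_i\setminus M_i$ has mass in $L$.

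We can *cut* $B'$ along a class of germs. Two points of $B'_i$ lie in the same *piece* if the closed interval between them contains no germ of the class. Pieces are intervals, and their products are called *cells*. An end of a piece is *closed* if it belongs to the piece, and *open* otherwise. At an open end, the germ pointing into the piece belongs to the class. If we cut along all heavy germs, the outward germ at a closed end is heavy, provided it exists in $B'_i$.

### D. Light boxes

A fine function may deviate greatly from the free energy when it crosses a point of very large capacity. The first lemma removes these deviations.

**Lemma 1.** *Let $L$ be an ideal, and let $B'$ be a good box resolved by $M$. Then for some $\theta$ there is a fine function $T$ near $B'\cap X$ such that $|T-G_{M,\theta}|$ is bounded by an element of $L$.*

*Proof.* Let $T_0$ be fine near $B'\cap X$. This set is a finite union of faces of the grid $M$, of dimension at most $d$. On a $d$-dimensional face the constant coordinates belong to $M^0$. Let $\Sigma$ be the union of the faces of lower dimension. By $(P_{d-1})$ there is a function $O$ near $\Sigma$ that is fine for a smaller gauge adapted to $M$.

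Choose $\theta$ so small that $O$ is defined on the $\theta$-neighborhood $N_0$ of $\Sigma$, and $T_0$ on the $\theta$-neighborhood of $B'\cap X$. Require also that (12) hold for $O$ with the marks $M$, and for $T_0$ with the marks $M^0$. Write $G=G_{M,\theta}$.

For each $d$-face $Q$, let $N_Q$ be the open box obtained by shortening its $d$ intervals by $\theta/2$ at both ends and widening its constant coordinates by $\theta/2$. The boxes $N_Q$ are disjoint, each meets $N_0$, and together with $N_0$ they cover $B'\cap X$.

By (12), $O-G$ does not vary with $y_i$ within distance $\theta$ of $M_i$. Elsewhere it varies by at most $dq_i$, on intervals whose mass is in $L$. The set $N_0$ is a finite union of open boxes. So, after adding a constant to $O$ on each component of $N_0$, the difference $|O-G|$ is bounded by an element of $L$. In the same way, $T_0-G$ has oscillation in $L$ on each $N_Q$.

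Consequently, on $N_0\cap N_Q$ the values of $T_0-O$ lie in an interval $I_Q$ whose length is in $L$. Put

$$\psi(u)=\int_0^u\mathbf 1_{\cup_QI_Q}(v)\,dv,\qquad T=O+\psi(T_0-O)\quad\text{on }N_0 .$$

This function is fine by (8). On $N_0\cap N_Q$ it equals $T_0$ plus a constant, and we extend it to $N_Q$ by the same formula.

Since $|\psi|\le\sum_Q|I_Q|\in L$, the required bound holds on $N_0$. It extends to each $N_Q$ by the oscillation bound. ∎

### E. Covering a box

**Lemma 2.** *Let $B'$ be a box and $L=L(B')$. Suppose that every sub-box of $B'$ having only light germs is good. If $W$ is tame for $B'$, then eventually there is a fine function $T$ near $B'\cap X$ with $|T-G_{M,\theta}|\le W$.*

*Proof.* Write $G=G_{M,\theta}$. Call an open set $V$ *covered*, with tame margin $w$, if eventually there is a continuous function $H$ on a neighborhood $N$ of $B'\cap X$ such that

$$0\le H-G\le W,\qquad H\text{ is fine where }H>G,\qquad H-G\ge w\text{ on }V\cap N .$$

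Taking maxima shows that finite unions of covered sets are covered. Let $Y$ be the compact set of points of $B'\cap X$ that lie in no covered set. If $Y$ is empty, a finite subcover proves the lemma. Suppose it is not empty.

*Step 1: choice of a cell.* Cut $B'$ along the heavy germs. We claim that some cell $Z$ meets $Y$ in a nonempty compact set.

Consider first a nonempty compact set $Y_i\subset B'_i$. Suppose some of its points have a heavy left germ. There is a largest such point $b$, because an increasing limit of such points again has a heavy left germ. The piece containing $b$ is closed on the left. If its right end is open, that end has a heavy left germ, so it is not in $Y_i$. The piece therefore meets $Y_i$ in a compact set.

Heavy right germs are treated symmetrically. If $Y_i$ has neither kind, it contains no open end, and any piece meeting it will do.

Apply this to the first projection of $Y$, restrict $Y$ to the chosen piece, and continue with the other coordinates. This proves the claim.

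*Step 2: a function on the cell.* Move the open ends of $Z$ slightly inward, and keep its closed ends. This gives a box $K\subset Z$ that contains $Y\cap Z$ and whose *new faces*, those at the moved ends, avoid $Y$. The part of these faces lying in $X$ is thus contained in a covered set $V_0$, with some margin $w_0$. If that part is empty, take $V_0=\emptyset$, $H=G$ and $w_0=W$.

All germs of $K$ are light, so $K$ is good. Lemma 1 gives marks $M''$ resolving $K$, a radius $\theta''$, and a fine function $T$ within an element of $L$ of $G_{M'',\theta''}$.

Let $K_\epsilon$ be $K$ enlarged by $\epsilon$ at the closed ends only. Fix $\epsilon<\theta''$ so small that $K_\epsilon\cap X$ lies in the domain of $T$, and the new faces of $K_\epsilon$ meet $X$ only inside $V_0$. We may assume that each added collar lies either inside or outside $B'_i$.

*Step 3: confinement.* The added collars inside $B'$ belong to heavy germs. Each therefore contains a compact interval $J$ with $e(J)\notin L$. Choose a tame $w$ with

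$$2w\le\min(W,w_0),\qquad 4w\le e(J)\quad\text{for all these }J.$$

Since $w/(8n)$ is tame, there is $\epsilon'<\epsilon$ such that all moments in the corresponding collars of length $\epsilon'$ are at most $w/(8n)$.

Now take $M\supset M''$ large and $\theta$ small, and compare $G_{M'',\theta''}$ with $G$ by (10) and (11). On $K$ their difference has oscillation in $L$. Along the added collars it decreases outward. After adding a constant to $T$ we thus have, on the part of $K_\epsilon$ where $T$ is defined,

$$|T-G-w+D|\le w/4 . \tag{13}$$

Here $D\ge0$ is the total decrease along the collars. Within the $\theta$-neighborhood of $B'$, the collars outside $B'$ contribute nothing to $D$. In that neighborhood (11) gives $D\le w/4$ in the interior of $K_{\epsilon'}$, and $D\ge2w$ on the faces of $K_\epsilon$ at the closed ends.

Let $H$ be a function covering $V_0$. Shrink its domain $N$ so that it lies in the $\theta$-neighborhood of $B'$, meets $K_\epsilon$ only in the domain of $T$, and meets the new faces only in $V_0$.

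By (13), $T<H$ on all of $N\cap\partial K_\epsilon$. We may therefore replace $H$ by $\max(H,T)$ inside $K_\epsilon$. The new function shows that the interior of $K_{\epsilon'}$ is covered with margin $w/2$. This interior contains $Y\cap Z$, which contradicts the definition of $Y$. ∎

### F. End of the proof

Return to the minimal bad box $B$, and put $L=L(B)$. If $B$ has a heavy germ, every sub-box with only light germs is proper, and hence good. Tame numbers exist, for instance the total mass of the sides of $B$. Lemma 2 then shows that $B$ is good.

We may thus assume that all germs of $B$ are light. Let $M$ resolve $B$.

*Peaks.* Call a germ a *peak* if, for each $W\in L$, each of its collars contains an interval with moment above $W$. Peaks occur only at marks.

Choose $\theta_0$ and $W_1\in L$ such that all moments are at most $W_1$ in the collars of length $\theta_0$ of the other germs at marks. For $\theta<\theta_0$, let $m_\theta\in L$ be the total mass of the parts of the intervals $B_i$ at distance at least $\theta/2$ from the marks.

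A germ based inside one of these collars has a short collar with moments at most $W_1$. A germ based farther than $\theta/2$ from the marks has one with moments at most $m_\theta$. If there were no peaks, $W_1+m_\theta$ would therefore be tame, although it belongs to $L$. So a peak exists.

*Ordering the cells.* Cut $B$ along its finitely many peaks. Order the cells so that the union of every initial segment is closed. This is possible for the following reason. In one coordinate, require a piece to come after any neighbor that contains one of its open ends. These requirements orient a path, so they contain no cycle, and the pieces can be ranked accordingly. Then order the cells by the sum of the ranks of their pieces.

We prove the following for each initial union $F$, starting from $F=\emptyset$.

$(*)$ *There is a fine function $H$ on a neighborhood $U$ of $F\cap X$ such that, for some $\theta$, the difference $|H-G_{M,\theta}|$ is bounded by an element of $L$.*

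By (10), we can decrease $\theta$ in $(*)$ if we add a constant to $H$ and restrict $U$ to the new $\theta$-neighborhood of $B$.

*Adding a cell.* Let $Z$ be the next cell, so that $\bar Z\setminus Z\subset F$. Decrease $\theta<\theta_0$ until $U$ contains all points of $\bar Z\cap X$ that have a coordinate at distance at most $\theta$ from an open end. Let $K$ be the box obtained from $Z$ by moving the open ends inward by $\theta$.

Choose a positive $W\in L$ that bounds $|H-G_{M,\theta}|$ and $m_\theta$. Require also that $W$ be at least $W_1$ times the number of germs at marks.

The inward germ at each open end $a$ is a peak. If $a$ is a right end, define

$$a'=\inf\{t\in(a-\theta,a):\ e([a-\theta,t])>16W\}<a, \tag{14}$$

with the moment taken about $a$. Treat left ends symmetrically. Let $B'$ be the box obtained from $Z$ by moving each open end $a$ to $a'$. Then $K\subset B'\subset Z$. The box $B'$ contains no peak, so it is a proper sub-box of $B$, and all its sub-boxes are good.

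The number $W$ is tame for $B'$. Indeed, compact intervals in $[a-\theta,a')$ have mass at most $16W/(a-a')$, so the germs in $[a-\theta,a']$ have short collars with moments at most $W$. The other germs were treated above.

Lemma 2 now gives $M'\supset M$, a radius $\theta'<\theta$, and a fine function $T$ near $B'\cap X$ with $|T-G_{M',\theta'}|\le W$. We may take $2\theta'<|a-a'|$ at all open ends.

Let $\tilde B$ be $B'$ enlarged by $\epsilon$ at all ends, and let $\tilde K$ be $K$ enlarged by $\epsilon$ at the closed ends. Choose $\epsilon<\theta'$ so small that $\tilde B$ avoids $F$, and $\tilde B\cap X$ lies in the domain of $T$.

Consider the function $G_{M',\theta'}-G_{M,\theta}$. By (10) and (11), its oscillation on $\tilde K$ is at most $3W$. The collars of marks contribute at most $2W$, the rest of $K$ contributes at most $W$, and the enlargement contributes nothing because closed ends are marks. Beyond $\tilde K$ the function decreases toward the peaks. By (11) and (14), it has decreased by more than $8W$ on the corresponding faces of $\tilde B$.

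After adding a constant to $T$ we therefore have

$$2W-D\le T-G_{M,\theta}\le7W-D, \tag{15}$$

where $D\ge0$, $D=0$ on $\tilde K$, and $D>8W$ on those faces.

Choose a neighborhood $N$ of the compact set $(F\cup Z)\cap X$ with three properties:

- it avoids the faces of $\tilde B$ at the closed ends;
- $N\setminus\operatorname{int}\tilde K$ lies in $U$;
- $N\cap\tilde B$ lies in the domain of $T$.

The compact set itself has these properties, so such an $N$ exists.

On $N$, define the new function to be $T$ in $\tilde K$, $\max(H,T)$ in $\tilde B\setminus\tilde K$, and $H$ outside $\tilde B$. By (15), $T>H$ on $N\cap\partial\tilde K$ and $T<H$ on $N\cap\partial\tilde B$. The new function is therefore fine. It differs from $G_{M,\theta}$ by at most $7W\in L$. This proves $(*)$ for $F\cup Z$.

After the last cell, $B$ is good. This contradiction establishes $(P_d)$, and with it Theorem 2. ∎

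## V. Thermodynamic and Nash equilibria

### A. Reaction networks

If each reaction has a net current directed along its affinity, then (2) holds with $\delta=0$, whatever the rate law.

Complex balance is covered too. Consider

$$\dot x=\sum_{\alpha\to\beta}J_{\alpha\beta}\,e^{\alpha\cdot y+u_{\alpha\beta}(t)}\,(\beta-\alpha). \tag{16}$$

Here $\alpha,\beta$ are complexes, the equilibrium fluxes $J_{\alpha\beta}\ge0$ are balanced at each complex, and $|u_{\alpha\beta}|\le\delta/2$ describes driving. The following embedding is a variant of known ones [6,8].

Decompose $J$ into cycles. On a cycle $\alpha_1\to\alpha_2\to\dots\to\alpha_1$, denote the exponential factors by $v_l$. Then

$$\sum_lv_l(\alpha_{l+1}-\alpha_l)=\int_0^\infty d\tau\sum_{l:\,v_l>\tau}(\alpha_{l+1}-\alpha_l).$$

The inner sum vanishes if it includes the whole cycle. Otherwise it telescopes into vectors $\alpha_l-\alpha_k$ with $v_l\le\tau<v_k$, and these satisfy $(\alpha_l-\alpha_k)\cdot y\le\delta$. So Theorem 1 applies to (16), with $S$ the set of differences of complexes.

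For an undriven ideal mixture, ratios $x_i/p_i$ that start in $[\Lambda^{-1},\Lambda]$ stay in $[\Lambda^{-C},\Lambda^{C}]$. Every weakly reversible mass-action system has the form (16) for some $\delta$, so the known boundedness and persistence theorem [9] is a special case. The same constant $C$ serves every other additive convex free energy.

### B. Congestion games

Let a strategy $P$ be a set of resources, and let $z_P$ be its frequency [11]. Resource $i$ carries the load $x_i=\sum_{P\ni i}z_P$ and has a continuous, strictly increasing cost $\mu_i(x_i)$. The cost of a strategy is $c_P=\sum_{i\in P}\mu_i(x_i)$.

Let $p$ be the loads at an interior Nash equilibrium, where all strategies cost the same. A switch $P\to P'$ has stoichiometric vector $s=\mathbf 1_{P'}-\mathbf 1_P$, and $s\cdot y=c_{P'}-c_P$. Hence (2) holds whenever the net flows go only to strategies that are costlier by at most $\delta$. This includes best-response dynamics, agents with bounded errors of perception, and the replicator dynamics

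$$\dot z_P=\sum_{P'}z_Pz_{P'}(c_{P'}-c_P).$$

By (4), the gain in the resource costs is bounded by a constant that depends only on which strategies use which resources.

### C. Evolutionary stability

A general game has no free energy. Consider the replicator dynamics $\dot x_i=x_i[(Ax)_i-x\cdot Ax]$ with an interior Nash equilibrium $p$, and put $y_i=\ln(x_i/p_i)$.

If $p$ is evolutionarily stable [12], there are $\alpha,\beta>0$ such that

$$\xi\cdot A\xi\le-\alpha\|\xi\|^2,\qquad \max_{i,j}|(A\xi)_i-(A\xi)_j|\le\beta\|\xi\| \tag{17}$$

whenever $\sum_i\xi_i=0$. Adding a constant to each row of $A$ moves $p$ to any interior point and leaves (17) unchanged.

**Theorem 3.** *Under (17), every interior trajectory satisfies*

$$\|y(t)\|\le(1+n\beta/\alpha)^{2n}\,\|y(0)\| .$$

*Proof.* We bound the length of the trajectory through the decay of a Lyapunov function, in the spirit of [13]. Let $\xi=x-p\ne0$, and put

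$$V=\sum_iV_i(y_i),\qquad V_i(u)=p_i(e^u-1-u).$$

Then $V_i'(y_i)=\xi_i$, $\dot V=\xi\cdot A\xi\le-\alpha\|\xi\|^2$, and $\|\dot y\|\le\beta\|\xi\|$.

Call a pair $(i,\sigma)$, with $\sigma=\pm1$, *dominant* when $\sigma y_i>0$ and $V_i(y_i)\ge V/n$. At each time some pair is dominant.

For a given pair, define $h(v)\ge0$ by $V_i(\sigma h(v))=v$. The function $h$ is increasing and concave. While the pair is dominant, $\|\xi\|\ge|\xi_i|\ge1/h'(V/n)$. Therefore

$$\|\dot y\|\le\frac{\beta}{\alpha}\,\frac{-\dot V}{\|\xi\|}\le-K\,\frac{d}{dt}h(V/n),\qquad K=\frac{n\beta}{\alpha}.$$

Let $t_1$ be the first time at which the pair is dominant. Since $V$ decreases, the total length travelled while this pair is dominant is at most $Kh(V(t_1)/n)\le K\|y(t_1)\|$.

List the at most $2n$ pairs in the order in which they first become dominant, and let $\ell_k$ be the corresponding lengths. Then $\ell_k\le K(\|y(0)\|+\sum_{j<k}\ell_j)$. Iterating gives

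$$\|y(0)\|+\sum_k\ell_k\le(1+K)^{2n}\|y(0)\|. \qquad ∎$$

Strictness in (17) matters. Take the zero-sum rock-scissors-paper matrix, with its rows shifted so that $p=(\frac{1-\kappa}{2},\frac{1-\kappa}{2},\kappa)$. The orbits are the closed level curves of $V=-\sum_ip_iy_i$.

Start at $p+\epsilon(1,-1,0)$. There $\|y\|$ is of order $\epsilon$, and $V$ is of order $\epsilon^2$. The orbit passes through a point with $y_1=y_2>0>y_3$, where $|y_3|\ge V/\kappa$. The gain thus diverges as $\kappa\to0$.

### D. Summary

- For networks with additive convex free energy, the gain in the potentials is bounded by the stoichiometry alone.
- Around an interior Nash equilibrium of a congestion game, the same holds for the resource costs.
- At an interior evolutionarily stable state, the gain in $\ln(x_i/p_i)$ is bounded by the interactions, uniformly in $p$.
- The first bound can fail without additivity, and the last one can fail under neutral stability.

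## VI. Conclusion

Ref. [1] asked how far the stability of a Nash equilibrium resembles that of a thermodynamic one. The exact majorization principle can fail for both. What the two share, in the classes studied here, is a bounded gain that does not deteriorate when some components become rare. Neither asymptotic stability nor the decay of the free energy provides this by itself, since the bounds they give depend on the abundances.

The tolerance $\delta$ addresses another question raised in [1], that of persistent structural perturbations. By (4), no schedule of driving forces of size $\delta$ can move a potential by more than $C\delta$ from equilibrium, however long it acts and whatever the equations of state are.

Two questions remain open. The proof of Theorem 2 uses compactness and gives no numerical upper bound on $C(S)$. We also do not know whether (5) can be strengthened to $\mathcal E_{C\lambda}(x(t))\le C\,\mathcal E_\lambda(x(0))$ for all $\lambda\ge\delta$ and all equations of state. Here this was proved only for linearized detailed-balance kinetics.
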